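\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tS}{\widetilde S}
\newcommand{\tA}{\widetilde A}
\newcommand{\fr}{\mathfrak}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title[Singular Values and Eigenvalues of Derived Products]{Limit Theorems for Derived Products of Random Matrices: Singular Values and Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(A_n,B_n)$ be i.i.d.\ pairs of real $d\times d$ matrices, $d\ge2$, such that $A_n$, $A_n^{-1}$ and $B_n$ have a moment of positive order. Let $\gamma_1\ge\dots\ge\gamma_d$ be the Lyapunov exponents of $S_n=A_n\cdots A_1$, and let $T_n^{(k)}$ be the coefficient of $\epsilon^k$ in $(A_n+\epsilon B_n)\cdots(A_1+\epsilon B_1)$. Suppose that the $A_n$ generate a group whose Zariski closure contains $SL(d,\R)$, and that $B_n$ is not the sum of a fixed infinitesimal conjugation and a rescaling of $A_n$. We prove that the $j$th singular value and the $j$th eigenvalue of $T_n^{(k)}$ grow at the rate $\gamma_{\lceil j/(k+1)\rceil}$, and that the $j$th eigenvalue of $T_n^{(1)}S_n^{-1}$ grows at the rate $(\gamma_i-\gamma_{d+1-i})/2$, where $i=\lceil j/2\rceil$. If the $A_n$ are only strongly irreducible and contracting, and $B_n$ is not almost surely a multiple of $A_n$, the two largest singular values of $T_n^{(1)}$ still both grow at the rate $\gamma_1$.
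\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $\{(A_n,B_n)\}_{n\ge1}$ be i.i.d.\ with law $\mu$ on $GL(d,\R)\times M(d,\R)$, where $d\ge2$. Write
\[
(A_n+\epsilon B_n)\cdots(A_1+\epsilon B_1)=S_n+\epsilon T_n^{(1)}+\epsilon^2T_n^{(2)}+\cdots,\qquad T_n:=T_n^{(1)}.
\]
The singular values of $S_n$ satisfy $\frac1n\log s_i(S_n)\to\gamma_i$ almost surely, where $\gamma_1\ge\dots\ge\gamma_d$ are the Lyapunov exponents.

Wang \cite{W} calls $T_n$ the \emph{first derived product}. Under strong irreducibility, contraction and the non-vanishing of a certain expectation, \cite[Corollary 8.6]{W} states that $\|T_n\|/\|S_n\|$ grows linearly and that the limit points of $T_n/\|T_n\|$ have rank one. (We do not use this statement; see Example \ref{ex:poly} for a caveat.) Wang also observes that $\tr(T_nS_n^{-1})$ is an ordinary random walk, and deduces a sufficient condition for $T_n$ to vanish only finitely often \cite[Proposition 6.5]{W}. These statements concern the largest singular value of $T_n$ and the sum of the eigenvalues of $T_nS_n^{-1}$. We ask for the rest: \emph{does a derived product have a Lyapunov spectrum, and what is it?}

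The multiplicative ergodic theorem does not answer this, because $T_n$ is not a product. It is a corner of a block triangular product, so the results of Furstenberg and Kifer \cite{FK} and Hennion \cite{He} give upper bounds (Section \ref{sec:mot}). Lower bounds require control of cancellation in the minors of that corner.

For strongly irreducible contracting products such control comes from Guivarc'h's regularity theorem \cite{Gu}. Aoun and Guivarc'h \cite{AG} extended it to reducible products with a simple top exponent; see \cite{BM} for recent limit theorems in that setting. For our $j\times j$ minors the relevant top exponent is never simple unless $k+1$ divides $j$. The probability that a product lies exactly on a subvariety is studied in \cite{Ao,BB}, and He and de Saxc\'e \cite{HS} treat neighbourhoods of subvarieties for irreducible products of integer matrices. We know of no earlier determination of the growth of $s_2(T_n)$, of $\det T_n$, or of the eigenvalues of $T_nS_n^{-1}$.

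\subsection{Main Results}
Throughout the paper we assume
\begin{equation}\tag{FE}
\E\big[(\|A_1\|+\|A_1^{-1}\|+\|B_1\|)^\tau\big]<\infty\quad\text{for some }\tau>0,
\end{equation}
which follows from conditions (FE2) and (FE4) of \cite{W}. We call the direction $B$ \emph{trivial} if
\[
B_1=XA_1-A_1X+b_1A_1\quad\text{a.s.}
\]
for a deterministic matrix $X$ and a random scalar $b_1$, and \emph{scalar} if this holds with $X=0$. Let $G$ be the Zariski closure in $GL(d,\R)$ of the group generated by the support of $A_1$. We work in one of two settings.
\begin{itemize}
\item[(I)] The law of $A_1$ is strongly irreducible and contracting, $B$ is not scalar, and $k=1$.
\item[(II)] $G\supseteq SL(d,\R)$, $B$ is not trivial, and $k\ge1$ is arbitrary.
\end{itemize}
In both, $\mu$ may be finitely supported.

In setting (II) we prove that, for $1\le j\le d$, the singular values and eigenvalues satisfy
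\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1n\log s_j(T_n^{(k)})=\lim_{n\to\infty}\frac1n\log|\lambda_j(T_n^{(k)})|=\gamma_{\lceil j/(k+1)\rceil}\quad\text{a.s.}
\end{equation}
(Theorem \ref{thm:full}). The spectrum of $T_n$ is therefore $\gamma_1,\gamma_1,\gamma_2,\gamma_2,\dots$, stopped after $d$ terms. Differentiation doubles the upper half of the Lyapunov spectrum and removes the lower half. For $k\ge d-1$, all exponents of $T_n^{(k)}$ equal $\gamma_1$. In the same setting,
\begin{equation}\label{eq:main2}
\lim_{n\to\infty}\frac1n\log|\lambda_j(T_nS_n^{-1})|=\frac{\gamma_i-\gamma_{d+1-i}}2\quad\text{a.s.},\qquad i=\lceil j/2\rceil
\end{equation}
(Theorem \ref{thm:pencil}), although these eigenvalues add up to a random walk.

Setting (I) has the irreducibility assumptions of \cite{W}. There we prove that $s_1(T_n)$ and $s_2(T_n)$ both have exponent $\gamma_1$, and that
\[
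\frac{s_1(T_n)\,s_2(T_n)}{\|S_n\|^2}
\]
stays away from $0$ and $\infty$ in probability (Theorem \ref{thm:top}). The distance from $T_n/\|T_n\|$ to the rank one matrices thus has order $(\|S_n\|/\|T_n\|)^2$ in probability. In particular it is not exponentially small, as it is for $S_n/\|S_n\|$. We also obtain a necessary and sufficient condition for $T_n$ to vanish infinitely often when the law of $A_1$ is strongly irreducible and contracting (Corollary \ref{cor:zero}).

Each almost sure limit is proved in a sharper form, as a comparison with the singular values of $S_n$ up to a power of $n$.

\subsection{Key Ideas}
Let $\tS_n$ be the product of the matrices $A_l+\epsilon B_l$ modulo $\epsilon^{k+1}$. The quantities we need are polynomials $f(\tS_n)$. We show that $|f(\tS_n)|$ is rarely much smaller than the supremum of $|f(h\tS_nh')|$ over bounded $h,h'$ in a group $L$ generated by unipotent matrices. The first and last $O(\log n)$ factors of $\tS_n$ provide enough randomness for this. Lower bounds then become a deterministic problem, which we solve by writing down suitable $h$ and $h'$.

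The comparison is proved by intersecting two independent translates of a subspace and inducting on dimension. This decoupling idea is classical: it underlies Furstenberg's proof that stationary measures do not charge subspaces (see \cite[III.2.3]{BL}), and it is used for exact subvarieties in \cite{BB}. The quantitative input at each step is a regularity theorem of Gorodetski, Kleptsyn and Monakov \cite{GKM}. Bounding eigenvalues through traces is also standard; see for instance \cite{Re}.

\subsection{Outline}
Section \ref{sec:mot} explains why \eqref{eq:main} is to be expected. Section \ref{sec:group} describes $L$, Section \ref{sec:small} proves the comparison, and Section \ref{sec:mom} gives upper bounds. The three main theorems occupy Sections \ref{sec:top}, \ref{sec:full} and \ref{sec:pencil}. Section \ref{sec:ex} contains examples.

\subsection{Notations and Basic Definitions}
Norms are Euclidean norms and the associated operator norms, $M^*$ is the transpose, and exterior powers are taken over $\R$. Singular values $s_j(M)$ and eigenvalues $\lambda_j(M)$ are listed by decreasing modulus, so that $\|\wedge^jM\|=s_1\cdots s_j$. We put $\chi(M)=s_2(M)/s_1(M)$.

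The law of $A_1$ is \emph{strongly irreducible} if its support preserves no finite union of proper non-zero subspaces. It is \emph{contracting} if $M/\|M\|$ accumulates at a rank one matrix as $M$ runs over the semigroup generated by the support.

The positive constants $C,c,\theta$ may change from line to line. They depend only on $\mu$, $k$ and the fixed objects under discussion. An almost sure $O(\log n)$ term is bounded by $C\log n$ for all large $n$, with $C$ deterministic. A sequence $\xi_n$ is \emph{bounded in probability} if $\lim_{u\to\infty}\limsup_n\PP(|\xi_n|>u)=0$.

\section{Motivations}\label{sec:mot}

\subsection{A Corner of a Reducible Product}
Put $q=k+1$ and $R=\R[\epsilon]/(\epsilon^q)$. Write $g\in M(d,R)$ as $g=\sum_{a=0}^k\epsilon^a[g]_a$. We regard $g$ as an operator on $R^d=\R^{dq}$, with orthonormal basis $\epsilon^ae_i$. It is block triangular, with diagonal blocks $[g]_0$ and corner block $[g]_k$. Hence
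\begin{equation}\label{eq:corner}
s_j([g]_k)\le s_j(g)\qquad(1\le j\le d).
\end{equation}
Let $\tA_n=A_n+\epsilon B_n$ and $\tS_n=\tA_n\cdots\tA_1$, so that $[\tS_n]_0=S_n$ and $[\tS_n]_k=T_n^{(k)}$. The exponents of $\tS_n$ are those of $S_n$, each repeated $q$ times \cite{FK,He}, \cite[Section 3.2]{AG}. So \eqref{eq:main} says that the corner is as large as \eqref{eq:corner} allows.

We record one estimate for later use. Let $N(g)=\max(\|g\|,\|g^{-1}\|)$. By (FE), $N(\tA_1)$ has a moment of positive order, so Markov's inequality gives
\begin{equation}\label{eq:N}
\PP\big(N(\tS_l)>e^{Cm}\big)\le e^{-m}\qquad(0\le l\le m).
\end{equation}

\subsection{Differentiating the Singular Value Decomposition}
The following heuristic is not used in the proofs. Write the perturbed product as $\sum_is_i(\epsilon)u_i(\epsilon)v_i(\epsilon)^*$. The $k$th derivative of the $i$th term involves $u_i,u_i',\dots,u_i^{(k)}$, so it should have rank $k+1$ and size about $s_i$. The largest terms then use up all $d$ dimensions. The work lies in showing that these vectors are in general position and that nothing cancels.

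\section{The Group Generated by $A+\epsilon B$}\label{sec:group}

In Sections \ref{sec:group}--\ref{sec:mom} we are in setting (I) or (II). Let $H\subseteq GL(d,R)$ be the real Zariski closure of the group generated by the support of $\tA_1$. Let $\fr g$ and $\fr h$ be the Lie algebras of $G$ and $H$, and put
\[
\fr s=\fr g\cap\fr{sl}(d,\R),\qquad\fr l=\fr h\cap\fr{sl}(d,R).
\]
Let $G_0$ and $L$ be the connected Lie subgroups with these Lie algebras. The group $H$ normalises $L$. A morphism of algebraic groups with Zariski dense image is onto on Lie algebras. So reduction modulo $\epsilon$ maps $\fr h$ onto $\fr g$, and reduction modulo $\epsilon^2$ maps it onto the algebra $\fr h$ of the case $k=1$.

\begin{lemma}\label{lm:s}
The algebra $\fr s$ equals $[\fr g,\fr g]$ and is semisimple without compact factors. It acts irreducibly on $\R^d$, and only scalar matrices commute with it.
\end{lemma}
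\begin{proof}
This is clear in setting (II). In setting (I) it is well known, and we recall the argument. The identity component $G^\circ$ has finite index in $G$. Hence it acts irreducibly, and its normalised elements accumulate at a rank one matrix. A matrix commuting with $G^\circ$ preserves the range of this limit, so it has a real eigenvalue and is scalar by irreducibility. An irreducible matrix Lie algebra is reductive. As the centre of $\fr g$ is scalar, $\fr s=[\fr g,\fr g]$ is semisimple and $\fr g\subseteq\fr s+\R I$.

Write $\fr s=\fr k\oplus\fr s'$, where $\fr k$ is the sum of the compact factors. By compactness, the normalised elements of the group of $\fr s'$ also accumulate at a rank one matrix. The perfect algebra $\fr k$ preserves its range, and so annihilates it. The common kernel of $\fr k$ is $\fr g$-invariant, hence $\fr k=0$.
\end{proof}

\begin{lemma}\label{lm:l}
\begin{enumerate}
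\item[(a)] Let $k=1$. There are a matrix $X$ and an $\fr s$-submodule $\fr n\subseteq\fr{sl}(d,\R)$ with
\[
\fr l=\{Y+\epsilon[X,Y]:Y\in\fr s\}\oplus\epsilon\fr n.
\]
If $\fr n=0$, every element of $H$ has the form $S+\epsilon([X,S]+bS)$ with $b\in\R$.
\item[(b)] In setting (II), $L=SL(d,R)$.
\item[(c)] In both settings, $\fr l=[\fr l,\fr l]$, and $\fr l$ is generated by nilpotent matrices.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\fr l\supseteq[\fr h,\fr h]$, it maps onto $\fr s$, with an abelian kernel $\epsilon\fr n$. By Levi's theorem there is a splitting $Y\mapsto Y+\epsilon\phi(Y)$. The map $\phi$ is a cocycle, so $\phi(Y)=[X,Y]$ by Whitehead's lemma.

Suppose $\fr n=0$ and $g\in H$. Then $(1-\epsilon X)g(1+\epsilon X)$ normalises $\fr s$. Writing this element as $(1+\epsilon Z)S$, we see that $Z$ commutes with $\fr s$. So $Z=bI$, which gives the stated form.

(b) First let $k=1$. Since $B$ is not trivial, $\fr n\ne0$, and so $\fr n=\fr{sl}(d,\R)$. For general $k$, it follows that $[\fr h,\fr h]\subseteq\fr l$ contains elements $Y+O(\epsilon^2)$ and $\epsilon Y+O(\epsilon^2)$ for every $Y\in\fr{sl}(d,\R)$. Sums of brackets give elements $\epsilon^aY+O(\epsilon^{a+1})$ for all $a$. Thus $\fr l=\fr{sl}(d,R)$, and $SL(d,R)$ is connected.

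(c) This is clear for $\fr{sl}(d,R)$. In setting (I), both properties hold for $\fr s$, and $\epsilon\fr n$ consists of nilpotent matrices. By Lemma \ref{lm:s}, $\fr n$ has no invariant vector, so $[\fr s,\fr n]=\fr n$ by complete reducibility.
\end{proof}

By a \emph{representation} we mean a finite-dimensional real algebraic representation $V$ of $H$, equipped with a Euclidean norm. An element $g\in H$ acts on $V$ with norm at most $CN(g)^C$. The space $V^L$ of $L$-fixed vectors is $H$-invariant.

\begin{lemma}\label{lm:noinv}
If $E=V/V^L$ is non-zero, then no probability measure on the projective space $\mathcal P(E)$ is almost surely invariant under $\tA_1$.
\end{lemma}
\begin{proof}
The stabiliser in $PGL(E)$ of a probability measure on $\mathcal P(E)$ is a real algebraic group \cite[Theorem 3.2.4]{Z}. So such a measure would be $H$-invariant. If $Y\in\fr l$ is nilpotent, then $e^{tY}$ sends every line to a limit inside $\ker Y$ as $t\to\infty$. The measure is therefore carried by $\mathcal P(\ker Y)$. Applying this to finitely many nilpotent generators of $\fr l$, we find $v\notin V^L$ with $\fr lv\subseteq V^L$. Then $\fr lv=[\fr l,\fr l]v=0$, a contradiction.
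\end{proof}

\section{Small Values of Polynomials}\label{sec:small}

We use the following result \cite[Theorem 2.6 and Remark 2.7]{GKM}.

\begin{thm}[Gorodetski, Kleptsyn and Monakov]\label{thm:gkm}
Let $F_1,F_2,\dots$ be i.i.d.\ $C^1$ diffeomorphisms of a closed Riemannian manifold. Suppose that $\max(\operatorname{Lip}F_1,\operatorname{Lip}F_1^{-1})$ has a moment of positive order, and that no probability measure is almost surely invariant under $F_1$. Then there are $C,c>0$ such that, for all points $x,y$, all $m\ge1$ and all $r>0$,
\[
\PP\big(\dist(F_m\circ\dots\circ F_1(x),y)<r\big)\le C(r^c+e^{-cm}).
\]
\end{thm}

Fix a compact neighbourhood $K$ of the identity in $L$. By analyticity, a polynomial or matrix coefficient that vanishes on $K$ vanishes on $L$. Finite-dimensionality then gives two facts.
\begin{itemize}
\item[(K1)] For polynomials of bounded degree, the supremum of the modulus over a given compact subset of $L$ is at most a constant times its maximum over a suitable finite subset of $K$.
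\item[(K2)] In a given representation, each $h\in L$ acts as a linear combination of finitely many fixed elements of $K$, with coefficients bounded by $CN(h)^C$.
\end{itemize}
For a vector $v\neq0$ and a subspace $W$ of a representation $V$, put
\[
\rho(v,W)=\frac{\dist(v,W)}{\|v\|},\qquad\rho^\sharp(v,W)=\sup_{h\in K}\frac{\dist(hv,W)}{\|v\|}.
\]
Replacing $(v,W)$ by $(gv,gW)$, with $g\in H$, changes both quantities by a factor of at most $CN(g)^C$. For $\rho^\sharp$ this follows from (K2), because $g^{-1}hg\in L$.

\begin{prop}\label{prop:sub}
For each representation $V$ there are $C,c>0$ such that, for all $v\ne0$, all subspaces $W$, all $m\ge1$ and all $0<\delta\le e^{-m}$,
\[
\PP\big(\rho(\tS_mv,W)\le\delta^C,\ \rho^\sharp(\tS_mv,W)\ge\delta\big)\le Ce^{-cm}.
\]
\end{prop}
\begin{proof}
We induct on $r=\dim W$, and write $C_r$ for the exponent of $\delta$. For $r=0$ the event is empty. Let $r\ge1$ and $m\ge2$, and suppose that the event has probability $p>0$. Every constant, and every factor $e^{Cm}$, is bounded by a fixed negative power of $\delta$. The exponents $\beta_1,\beta_2,\beta_3$ below do not depend on $C_r$.

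\emph{Step 1: $W$ is not too close to being $L$-invariant.} Let $w\in\wedge^rV$ be a unit vector representing $W$. Let $\bar w$ be its image in $E=\wedge^rV/(\wedge^rV)^L$, with the quotient norm. For $h\in K$ we have $\|hw-w\|\le C\|\bar w\|$. Hence, for a unit vector $x$,
\[
\dist(hx,W)=\|hx\wedge w\|\le\|h(x\wedge w)\|+\|hx\|\,\|hw-w\|\le C\big(\rho(x,W)+\|\bar w\|\big).
\]
Since the event is non-empty, $\delta\le C(\delta^{C_r}+\|\bar w\|)$. For $C_r$ large this gives $\|\bar w\|\ge\delta/(2C)$.

\emph{Step 2: two translates of $W$ are separated.} Write $\tS_m=ab$, where $a$ and $b$ have $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ factors. Let $a'$ be an independent copy of $a$. By the Cauchy--Schwarz inequality, the event holds for both $ab$ and $a'b$ with probability at least $p^2$.

By Lemma \ref{lm:noinv}, Theorem \ref{thm:gkm} applies to the maps $\tA_l^{-1}$ on $\mathcal P(E)$. Together with \eqref{eq:N}, it shows that outside an event of probability $Ce^{-cm}$ we have $N(a),N(a')\le e^{Cm}$, and the lines through $a^{-1}\bar w$ and $a'^{-1}\bar w$ make an angle of at least $e^{-m}$. The quotient map does not increase areas of parallelograms. So by Step 1 the lines through $a^{-1}w$ and $a'^{-1}w$ make an angle whose sine is at least $\delta^{\beta_1}$.

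The cosine of this angle is the product of the cosines of the principal angles between $W_1=a^{-1}W$ and $W_2=a'^{-1}W$. Hence there are unit vectors $u\in W_1$ and $y\perp W_2$ with $\langle y,u\rangle\ge\delta^{\beta_2}$.

\emph{Step 3: lowering the dimension.} The space $W'=W_1\cap y^\perp$ has dimension $r-1$ and depends only on $a$ and $a'$. If $x_1$ is the orthogonal projection of $x$ to $W_1$, then $x_1-\langle y,x_1\rangle u/\langle y,u\rangle$ lies in $W'$. Therefore
\[
\dist(x,W')\le2\delta^{-\beta_2}\big(\dist(x,W_1)+\dist(x,W_2)\big).
\]
If the event holds for both $ab$ and $a'b$, we get, for some $\beta_3\ge1$,
\[
\rho(bv,W')\le\delta^{C_r-\beta_3},\qquad\rho^\sharp(bv,W')\ge\rho^\sharp(bv,W_1)\ge\delta^{\beta_3}.
\]
Take $C_r\ge\beta_3(1+C_{r-1})$. Condition on $a,a'$ and apply the induction hypothesis to $b$, with $\delta^{\beta_3}$ in place of $\delta$. This gives $p^2\le Ce^{-cm}$.
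\end{proof}

\begin{cor}\label{cor:poly}
Given $D,\alpha\ge1$, there are $C,c>0$ with the following property. If $P$ is a real polynomial on $M(d,R)$ of degree at most $D$ whose coefficients are bounded by $e^{\alpha m}$, then
\[
\PP\Big(|P(\tS_m)|\le e^{-Cm},\ \sup_{h\in K}|P(h\tS_m)|\ge e^{-\alpha m}\Big)\le Ce^{-cm}.
\]
The same holds with $P(\tS_mh)$ in place of $P(h\tS_m)$.
\end{cor}
\begin{proof}
Let $H$ act by left multiplication on $V=\bigoplus_{i=0}^DM(d,R)^{\otimes i}$, with tensor products over $\R$, and let $v=\sum_iI^{\otimes i}$. Then $P(g)=\langle y,gv\rangle$ for some $y$ with $\|y\|\le Ce^{\alpha m}$. So $|P(g)|=\|y\|\dist(gv,y^\perp)$.

Discard the event in \eqref{eq:N}. On what remains of the event in the statement, $1\le\|\tS_mv\|\le e^{\beta m}$ and $e^{-\beta m}\le\|y\|\le e^{\beta m}$, with $\beta$ independent of $P$ and $m$. Now apply Proposition \ref{prop:sub} with $W=y^\perp$ and $\delta=e^{-(\alpha+2\beta)m}$. The last assertion follows from the first, since $\sup_K|P(gh)|\le CN(g)^C\sup_K|P(hg)|$ for $g\in H$ by (K2).
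\end{proof}

For a non-zero homogeneous real polynomial $f$ on $M(d,R)$, define
\[
f^\sharp(g)=\sup_{h,h'\in K}|f(hgh')|,\qquad f^{\max}(g)=\sup_{\substack{a,b\in M(d,R)\\ \|a\|,\|b\|\le1}}|f(agb)|.
\]
Then $|f|\le f^\sharp\le Cf^{\max}$.

\begin{prop}\label{prop:comp}
Let $w_n>0$ be random variables. Suppose that for some $\theta,c_0>0$ and $p\ge0$,
\[
\E\big[(f^{\max}(\tS_n)/w_n)^\theta\big]\le Cn^p,\qquad\sum_n\PP\big(f^\sharp(\tS_n)<c_0w_n\big)<\infty.
\]
Then $\log|f(\tS_n)|=\log w_n+O(\log n)$ almost surely. If $p=0$, then $\log|f(\tS_n)|-\log w_n$ is also bounded in probability.
\end{prop}
\begin{proof}
Let $1\le m\le n/2$, and write $\tS_n=agb$, where $a$ and $b$ have $m$ factors each. Discard the events
\[
f^\sharp(\tS_n)<c_0w_n,\qquad f^{\max}(\tS_n)>e^mw_n,\qquad\max(N(a),N(b))>e^{Cm}.
\]
By homogeneity, $f^{\max}(agb)$ and $f^{\max}(g)$ differ by a factor of at most $(N(a)N(b))^{\deg f}$. So on the remaining event the numbers $w_n$, $f^\sharp(\tS_n)$, $f^{\max}(\tS_n)$ and $f^{\max}(g)$ agree up to factors $e^{Cm}$.

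Condition on $g$. The polynomial $F(a,b)=f(agb)/f^{\max}(g)$ has bounded coefficients. By (K1), on the remaining event
\[
\sup_{h'\in K}|F(h_ia,bh')|\ge e^{-Cm}
\]
for one of finitely many fixed $h_i\in K$. Apply Corollary \ref{cor:poly} to $b$, for each $i$ and with $a$ fixed. It gives $\max_i|F(h_ia,b)|\ge e^{-Cm}$ outside an event of probability $Ce^{-cm}$. Apply it again to $a$, with $b$ fixed. It gives $|F(a,b)|\ge e^{-Cm}$ outside another such event. Altogether,
\[
\PP\Big(\Big|\log\frac{|f(\tS_n)|}{w_n}\Big|>Cm\Big)\le\PP\big(f^\sharp(\tS_n)<c_0w_n\big)+Cn^pe^{-\theta m}+Ce^{-cm}.
\]
For the first claim, take $m$ to be a large multiple of $\log n$ and use the Borel--Cantelli lemma. For the second, let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Moment Bounds}\label{sec:mom}

Call a family of non-negative random variables \emph{tame} if its moments of some order $\theta\in(0,1]$ are uniformly bounded. By H\"older's inequality, products of boundedly many tame variables are tame. A sum of $l$ tame variables has a $\theta$th moment of at most $Cl$.

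\begin{lemma}\label{lm:mult}
Let $i=1$ in setting (I), and $1\le i\le d$ in setting (II). Fix $p$. The variables
\[
\frac{\|\wedge^iP_p\|\cdots\|\wedge^iP_1\|}{\|\wedge^iS_n\|}
\]
are tame, as $n$ varies and $S_n=P_p\cdots P_1$ runs over the deterministic splittings into $p$ blocks of consecutive factors, possibly empty.
\end{lemma}
\begin{proof}
By telescoping and independence, it suffices to show that $\zeta=\|\wedge^iM\|\|\wedge^iS_n\|/\|\wedge^i(MS_n)\|$ is tame, uniformly in $n$ and in deterministic $M\in GL(d,\R)$. We show that $\PP(\zeta>e^{Cm})\le Ce^{-cm}$ for every $m\ge1$. For $m>n$ this follows from \eqref{eq:N}.

For $m\le n$, write $S_n=PM'$, where $P$ has $m$ factors. There are top singular unit vectors $y$ of $\wedge^iM$ and $x$ of $\wedge^iM'$ such that
\[
\zeta\le\frac{\|\wedge^iP\|}{|\langle y,(\wedge^iP)x\rangle|}.
\]
Let $H$ act on $\wedge^i\R^d$ through $g\mapsto[g]_0$. Then $L$ acts irreducibly, so by compactness $\rho^\sharp(v,y^\perp)\ge c_1$ for all non-zero $v,y$ and some $c_1\in(0,1)$. Apply Proposition \ref{prop:sub} with $\delta=c_1e^{-m}$, together with \eqref{eq:N}.
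\end{proof}

For $S\in GL(d,\R)$ put
\[
\Sigma_j(S)=\prod_{l=1}^js_{\lceil l/q\rceil}(S).
\]
This is the norm of $S$ acting on $\wedge^jR^d$. If $j=aq+r$ with $0\le r<q$, it equals $\|\wedge^aS\|^{q-r}\|\wedge^{a+1}S\|^r$.

In setting (I) we also need Le Page's contraction estimate \cite[Proposition V.2.3]{BL}: for small $\theta$, the $\theta$th moment of the sine of the angle between $S_nx$ and $S_ny$ decays exponentially, uniformly in $x,y\ne0$. Summing over pairs of basis vectors gives
\begin{equation}\label{eq:lepage}
\E[\chi(S_n)^\theta]\le Ce^{-cn}.
\end{equation}

\begin{lemma}\label{lm:upper}
Let $j\le2$ in setting (I), and $j\le d$ in setting (II). Then, for some $\theta>0$,
\[
\E\big[(\|\wedge^j\tS_n\|/\Sigma_j(S_n))^\theta\big]\le Cn^{kj}.
\]
In particular, almost surely $\|\wedge^j\tS_n\|\le n^C\Sigma_j(S_n)$ for large $n$. In setting (I), moreover, $\|\wedge^2\tS_n\|/\|S_n\|^2$ is tame.
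\end{lemma}
\begin{proof}
Grade $\wedge^jR^d$ by the total degree in $\epsilon$, which lies between $0$ and $kj$. The operator $\wedge^j\tA_l$ is the sum of the action of $A_l$, which preserves degree, and an operator $J_l$, which raises it. Expand $\wedge^j\tS_n$ accordingly. Terms with more than $kj$ factors $J_l$ vanish, so there are at most $Cn^{kj}$ terms. Each has norm at most $\prod\|J_l\|\prod\Sigma_j(P)$, where $P$ runs over the blocks of $S_n$ left by removing the chosen positions $l$. The ratios $\|J_l\|/\Sigma_j(A_l)$ are tame. By Lemma \ref{lm:mult}, the norm of each term divided by $\Sigma_j(S_n)$ is therefore tame. This proves the moment bound, and the Borel--Cantelli lemma gives the almost sure bound.

Now let $k=1$ and $j=2$, and decompose every $\wedge^2\tA_l$ into blocks according to the degrees $0,1,2$. The terms of the product correspond to non-decreasing sequences of $n+1$ degrees. Such a sequence is determined by its number $u$ of zeros and its number $u'$ of twos. In degrees $0$ and $2$, a real matrix $P$ acts with norm $\|P\|^2\chi(P)$ rather than $\|P\|^2$. So the norm of the term, divided by $\|S_n\|^2$, is at most a tame variable times $\chi(P)\chi(P')$. Here $P$ and $P'$ are the products of the first $(u-1)^+$ and the last $(u'-1)^+$ matrices $A_l$. By \eqref{eq:lepage} and H\"older's inequality, this has a small moment bounded by $Ce^{-c(u+u')}$, which is summable over $u$ and $u'$.
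\end{proof}

\section{Asymptotic Behaviour of $s_1(T_n)$ and $s_2(T_n)$}\label{sec:top}

In this section we are in setting (I). Let $f(g)$ be the sum of the squares of the $2\times2$ minors of $[g]_1$. It is comparable to $\|\wedge^2[g]_1\|^2$.

\begin{lemma}\label{lm:top}
There is $c>0$ with the following property. If $g=S+\epsilon T\in H$, $b=\tr(TS^{-1})/d$ and $(1+b^2)\chi(S)\le c$, then $f^\sharp(g)\ge c\|S\|^4$.
\end{lemma}
\begin{proof}
Take $X$ and $\fr n$ from Lemma \ref{lm:l}. Let $Z$ be a non-zero element of $\fr n$ if there is one, and let $Z=X$ otherwise. In the first case $Z$ has trace zero, and in the second we use that $B$ is not scalar. Either way, $Z$ is not a scalar matrix. Fix a compact neighbourhood $K_0$ of the identity in $G_0$, and put
\[
\Phi(M)=\sup_{U,U'\in K_0}\|\wedge^2[Z,UMU']\|.
\]

We claim that $\Phi(uv^*)>0$ for $u,v\ne0$. The matrix $[Z,uv^*]=(Zu)v^*-u(Z^*v)^*$ has rank two unless $u$ is an eigenvector of $Z$ or $v$ is an eigenvector of $Z^*$. Suppose $Uu$ were an eigenvector of $Z$ for every $U\in K_0$. The eigenvalue would be constant near the identity, so by analyticity $G_0u$ would lie in one eigenspace. This contradicts irreducibility. The same argument applies to $U'^*v$, and the claim follows. By continuity and compactness, $\Phi(S)\ge c\|S\|^2$ whenever $\chi(S)$ is small.

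For $U\in G_0$, the matrix $\hat U=(1+\epsilon X)U(1-\epsilon X)$ lies in $L$. Let $U,U'\in K_0$ and $M=USU'$. If $\fr n\ne0$, then $1+\epsilon tZ\in L$ and
\[
[(1+\epsilon tZ)\hat Ug\hat U'(1-\epsilon tZ)]_1=[\hat Ug\hat U']_1+t[Z,M].
\]
Apply $f$ and take the coefficient of $t^4$. By (K1), $f^\sharp(g)\ge c\,\Phi(S)^2$.

If $\fr n=0$, then $[\hat Ug\hat U']_1=[Z,M]+bM$. The second exterior power of this matrix is
\[
\wedge^2[Z,M]+b\,\frac{d}{dt}\Big|_{t=0}\wedge^2(e^{tZ}Me^{-tZ})+b^2\wedge^2M.
\]
The last two terms have norm at most $C(1+b^2)\chi(S)\|S\|^2$. This is less than $\Phi(S)/2$ if $c$ is small.
\end{proof}

\begin{thm}\label{thm:top}
Assume (FE), that the law of $A_1$ is strongly irreducible and contracting, and that $B$ is not scalar. Then
\[
\log s_j(T_n)=\log\|S_n\|+O(\log n)\quad\text{a.s.}\qquad(j=1,2),
\]
and $\log\big(s_1(T_n)s_2(T_n)/\|S_n\|^2\big)$ is bounded in probability.
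\end{thm}
\begin{proof}
We apply Proposition \ref{prop:comp} with $w_n=\|S_n\|^4$ and $p=0$. By \eqref{eq:corner}, $f^{\max}(g)\le C\|\wedge^2g\|^2$, so Lemma \ref{lm:upper} gives the first hypothesis. As observed in \cite{W}, $\tr(T_nS_n^{-1})=\sum_{l\le n}\tr(B_lA_l^{-1})$, and this has a small moment of size $O(n)$. By \eqref{eq:lepage}, the condition of Lemma \ref{lm:top} fails for $\tS_n$ with exponentially small probability. This gives the second hypothesis.

We obtain the last assertion, and also $\log(s_1(T_n)s_2(T_n))=2\log\|S_n\|+O(\log n)$ almost surely. To conclude, note that $s_2(T_n)\le s_1(T_n)\le n^C\|S_n\|$ for large $n$, by Lemma \ref{lm:upper} with $j=1$.
\end{proof}

\begin{cor}\label{cor:zero}
Assume (FE), and that the law of $A_1$ is strongly irreducible and contracting. Then $\PP(T_n=0\text{ i.o.})>0$ if and only if $B_n=b_nA_n$ almost surely for scalars $b_n$ with $\PP(b_1+\dots+b_n=0\text{ i.o.})>0$.
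\end{cor}
\begin{proof}
If $B$ is scalar, then $T_n=(b_1+\dots+b_n)S_n$. Otherwise $T_n$ eventually has rank at least two, by Theorem \ref{thm:top}.
\end{proof}

Under these assumptions, then, the mechanism of \cite[Example 2]{W} is the only one that makes $T_n$ vanish infinitely often.

\section{Asymptotic Behaviour of $T_n^{(k)}$}\label{sec:full}

We are now in setting (II), so $L=SL(d,R)$. For $1\le j\le d$ put $f_j(g)=\tr\wedge^j[g]_k$, the sum of the principal $j\times j$ minors of $[g]_k$.

\begin{lemma}\label{lm:full}
There is $c>0$ such that $f_j^\sharp(g)\ge c\,\Sigma_j([g]_0)$ for every $g\in GL(d,R)$.
\end{lemma}
\begin{proof}
Let $S=[g]_0$. For $h\in L$ and $t\in\R$, let $h_t\in L$ be obtained by substituting $t\epsilon$ for $\epsilon$. The matrix $[h_tgh_t']_k$ is a polynomial in $t$ of degree at most $k$, and its coefficient of $t^k$ is $[hSh']_k$. So the coefficient of $t^{kj}$ in $f_j(h_tgh_t')$ is $f_j(hSh')$. By (K1),
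\[
|f_j(hSh')|\le Cf_j^\sharp(g)
\]
for $h,h'$ in any fixed compact subset of $L$. After absorbing two rotations into $h$ and $h'$, we may assume that $S=\operatorname{diag}(s_1,\dots,s_{d-1},\pm s_d)$. It remains to find $h,h'\in L$, independent of $S$, with $f_j(hSh')\ge c\,\Sigma_j(S)$.

Let $p=\lceil d/q\rceil$, so that $p\le d-1$. Split $\{1,\dots,d\}$ into consecutive intervals $I_1,\dots,I_p$, all of length $q$ except possibly the last. If $I_i=\{o+1,\dots,o+r\}$, define vectors in $R^d$ by
\[
u_i=\sum_{a=0}^{r-1}\epsilon^ae_{o+a+1},\qquad v_i=\sum_{a=0}^{r-1}\epsilon^{k-a}e_{o+a+1}+\mathbf 1_{\{r<q\}}\,e_{o+1}.
\]
When $r<q$, the vector $u_i$ has no $\epsilon^k$ term. So in all cases $[u_iv_i^*]_k$ is the coordinate projection $\Pi_i$ onto $I_i$.

The constant terms of $u_1,\dots,u_p$ are distinct basis vectors, and so are those of $v_1,\dots,v_p$. Complete each family to a basis of $R^d$ by constant vectors. Let $h_0$ have columns $u_i$ and let $h_0'$ have rows $v_i^*$. Fix a large number $\Lambda\ge1$. Obtain $h$ from $h_0$ by multiplying the first $p$ columns by $\Lambda$ and dividing the last column by $\Lambda^p\det h_0$. Obtain $h'$ from $h_0'$ by dividing the last row by $\det h_0'$. Then $h,h'\in SL(d,R)$.

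The indices $p<i<d$ contribute nothing to $[hSh']_k$, since $k\ge1$. Hence
\[
[hSh']_k=\Lambda\Delta+M,\qquad\Delta=\sum_{i\le p}s_i\Pi_i,\qquad\|M\|\le Cs_d,
\]
with $C$ independent of $\Lambda$. The matrix $\Delta$ is diagonal, with entries $s_{\lceil l/q\rceil}\ge s_d$. So $[hSh']_k=\Lambda\Delta(I+M')$ with $\|M'\|\le C/\Lambda$. For large $\Lambda$, every principal minor of $I+M'$ is at least $1/2$. All principal minors of $[hSh']_k$ are then positive, and the leading one of size $j$ is at least $\Sigma_j(S)/2$.
\end{proof}

\begin{thm}\label{thm:full}
Assume (FE), that $G\supseteq SL(d,\R)$, and that $B$ is not trivial. Then for all $k\ge1$ and $1\le j\le d$, almost surely
\begin{align*}
\log s_j(T_n^{(k)})&=\log s_{\lceil j/(k+1)\rceil}(S_n)+O(\log n),\\
\log|\lambda_j(T_n^{(k)})|&=\log s_{\lceil j/(k+1)\rceil}(S_n)+O(\log n).
\end{align*}
In particular, $T_n^{(k)}$ is invertible for all large $n$, and \eqref{eq:main} holds.
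\end{thm}
\begin{proof}
By \eqref{eq:corner}, $f_j^{\max}(g)\le C\|\wedge^jg\|$. Lemmas \ref{lm:upper} and \ref{lm:full} allow us to apply Proposition \ref{prop:comp} to $f_j$, with $w_n=\Sigma_j(S_n)$. Write $T=T_n^{(k)}$. Almost surely, for large $n$,
\[
n^{-C}\Sigma_j(S_n)\le\binom dj^{-1}|\tr\wedge^jT|\le|\lambda_1(T)\cdots\lambda_j(T)|\le s_1(T)\cdots s_j(T)\le n^C\Sigma_j(S_n).
\]
The last inequality comes from \eqref{eq:corner} and Lemma \ref{lm:upper}. Divide these estimates by those for $j-1$.
\end{proof}

\section{Asymptotic Behaviour of $T_nS_n^{-1}$}\label{sec:pencil}

We stay in setting (II), with $k=1$. For $g=S+\epsilon T$, let $p_j(g)$ be the coefficient of $t^j$ in $\det(S+tT)$. It is a homogeneous polynomial, and $p_j(g)=\det S\cdot\tr\wedge^j(TS^{-1})$. For $0\le i\le d/2$ put
\[
\kappa_i(S)=\|\wedge^iS\|\,\|\wedge^iS^{-1}\|=\prod_{l\le i}\frac{s_l(S)}{s_{d+1-l}(S)}=\frac{\|\wedge^iS\|\,\|\wedge^{d-i}S\|}{|\det S|}.
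\]
These numbers are at least $1$ and are non-decreasing in $i$.

\begin{lemma}\label{lm:pencil}
Let $1\le j\le d$, $i=\lfloor j/2\rfloor$ and $w_n=|\det S_n|\,\kappa_i(S_n)$.
\begin{enumerate}
\item[(a)] $\E[(p_j^{\max}(\tS_n)/w_n)^\theta]\le Cn^j$ for some $\theta>0$.
\item[(b)] If $j$ is even, then $p_j^\sharp(\tS_n)\ge cw_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For real matrices $M,M',Y,Y'$ we have
\begin{equation}\label{eq:pj}
p_j\big(M(1+\epsilon Y)\tS_n(1+\epsilon Y')M'\big)=\det(MS_nM')\,\tr\wedge^j\big(Y+T_nS_n^{-1}+S_nY'S_n^{-1}\big).
\end{equation}

(a) As $M,M',Y,Y'$ run over the unit ball, the pairs $(M(1+\epsilon Y),(1+\epsilon Y')M')$ fill a set with non-empty interior. By equivalence of norms on polynomials of bounded degree, it suffices to bound the trace in \eqref{eq:pj} uniformly over $\|Y\|,\|Y'\|\le1$. The matrix inside it equals $\sum_{t=0}^nQ_tY_tQ_t^{-1}$. Here $Q_t=A_n\cdots A_{t+1}$, $Y_0=Y'$, $Y_t=B_tA_t^{-1}$ for $0<t<n$, and $Y_n=B_nA_n^{-1}+Y$.

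For operators $U$ on $\wedge^l\R^d$ and $U'$ on $\wedge^{l'}\R^d$, let $U\odot U'$ be the compression of $U\otimes U'$ to the antisymmetric tensors $\wedge^{l+l'}\R^d$. This product is bilinear, associative and commutative. It commutes with conjugation by $GL(d,\R)$, and it satisfies $\|U\odot U'\|\le\|U\|\|U'\|$ and $Y^{\odot j}=\wedge^jY$. So the trace in \eqref{eq:pj} is a sum of $(n+1)^j$ terms of the form
\[
\tr\big(Q_{t_1}Y_{t_1}Q_{t_1}^{-1}\odot\dots\odot Q_{t_j}Y_{t_j}Q_{t_j}^{-1}\big),\qquad t_1\le\dots\le t_j.
\]

Put $P_l=A_{t_{l+1}}\cdots A_{t_l+1}$ for $1\le l<j$. Conjugate all factors by $Q_{t_{i+1}}^{-1}$, which does not change the trace. The product of the first $i+1$ factors is now built from $Y_{t_1}$ by conjugating by $P_l$ and then multiplying by $Y_{t_{l+1}}$, for $l=1,\dots,i$. The conjugation by $P_l$ is applied to an operator on $\wedge^l\R^d$, so it multiplies the norm by at most $\kappa_l(P_l)$. The product of the remaining factors is built in the same way from $Y_{t_j}$, using $P_l^{-1}$ for $l=j-1,\dots,i+1$. Each of these conjugations costs at most $\kappa_{j-l}(P_l)$, and $j-l\le i$.

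The term is therefore bounded by $C\prod_l\|Y_{t_l}\|\prod_l\kappa_i(P_l)$. Since $\kappa_i\ge1$, we may include the two outer blocks of $S_n$ in the second product. Lemma \ref{lm:mult} then bounds the term by a tame variable times $\kappa_i(S_n)$.

(b) In \eqref{eq:pj} take $M=M'=I$, and replace $Y,Y'$ by $tY,tY'$, where $Y,Y'$ have trace zero and norm at most $1$. Taking the coefficient of $t^j$ and using (K1), we get
\[
p_j^\sharp(\tS_n)\ge c\,|\det S_n|\,\big|\tr\wedge^j(Y+S_nY'S_n^{-1})\big|.
\]
Write $S_n=O\operatorname{diag}(s_1,\dots,s_d)O'$ with $O,O'$ orthogonal, and choose
\[
Y=O\Big(\sum_{l\le i}e_{d+1-l}e_l^*\Big)O^{-1},\qquad Y'=O'^{-1}\Big(\sum_{l\le i}e_le_{d+1-l}^*\Big)O'.
\]
The non-zero eigenvalues of $Y+S_nY'S_n^{-1}$ are the $j=2i$ numbers $\pm(s_l/s_{d+1-l})^{1/2}$, $l\le i$. Their product has modulus $\kappa_i(S_n)$.
\end{proof}

\begin{thm}\label{thm:pencil}
Assume (FE), that $G\supseteq SL(d,\R)$, and that $B$ is not trivial. Then for $1\le j\le d$ and $i=\lceil j/2\rceil$,
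\[
\log|\lambda_j(T_nS_n^{-1})|=\frac12\log\frac{s_i(S_n)}{s_{d+1-i}(S_n)}+O(\log n)\quad\text{a.s.}
\]
In particular, \eqref{eq:main2} holds.
\end{thm}
\begin{proof}
Write $\lambda_j=\lambda_j(T_nS_n^{-1})$ and $a_j=\tr\wedge^j(T_nS_n^{-1})$, with $a_0=1$. Put $\tau_j=(s_i(S_n)/s_{d+1-i}(S_n))^{1/2}$, where $i=\lceil j/2\rceil$. Then $\tau_1\ge\dots\ge\tau_d\ge1$. Moreover $\tau_1\cdots\tau_j\ge\kappa_{\lfloor j/2\rfloor}(S_n)$, with equality if $j$ is even or $j=d$. Almost surely, for large $n$,
\begin{align*}
|a_j|&\le n^C\tau_1\cdots\tau_j&&\text{for all }j,\\
|a_j|&\ge n^{-C}\tau_1\cdots\tau_j&&\text{if $j$ is even or $j=d$.}
\end{align*}
The upper bound follows from Lemma \ref{lm:pencil}(a). For even $j$ the lower bound follows from Lemma \ref{lm:pencil} and Proposition \ref{prop:comp}. For $j=d$ it follows from Theorem \ref{thm:full}, since $a_d=\det T_n/\det S_n$.

The largest modulus of a coefficient of a polynomial of degree at most $d$ is comparable to its Mahler measure, with constants depending only on $d$. Apply this to $\prod_l(1+r\lambda_lz)$, where $r>0$. It shows that $\max_j|a_j|r^j$ is comparable to $\prod_l\max(1,r|\lambda_l|)$. On the other hand,
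\[
\prod_l\max(1,r\tau_l)=\max_jr^j\tau_1\cdots\tau_j,
\]
and this maximum is attained at an even $j$ or at $j=d$, because $\tau_{2i-1}=\tau_{2i}$. Therefore
\[
\sum_l\log^+(r|\lambda_l|)=\sum_l\log^+(r\tau_l)+O(\log n),
\]
uniformly in $r>0$. Subtract $j\log r$ and take the infimum over $r$. This gives $\log|\lambda_1\cdots\lambda_j|=\log(\tau_1\cdots\tau_j)+O(\log n)$ for every $j$, and the theorem follows.
\end{proof}

\section{Examples}\label{sec:ex}

The first example is an application. The next two show that neither assumption in setting (II) can be weakened to its counterpart in setting (I). The last concerns the error term.

\begin{exmp}
Let $v_n$ be bounded, non-constant i.i.d.\ real variables, let $E\in\R$, and take the transfer matrices of the Anderson model:
\[
A_n=\begin{pmatrix}E-v_n&-1\\1&0\end{pmatrix},\qquad B_n=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
The group generated contains non-trivial upper and lower unipotent matrices, so $G=SL(2,\R)$. If $B$ were trivial, then $\tr(B_1A_1^{-1})=0$ would force $b_1=0$, and then $\tr B_1=0$, which is false. By Theorem \ref{thm:full}, for every $k\ge1$,
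\[
\frac1n\log|\det\partial_E^kS_n|\to2\gamma_1\quad\text{a.s.},
\]
whereas $\det S_n=1$.
\end{exmp}

\begin{exmp}
Let $d\ge3$ and $G\supseteq SL(d,\R)$, and take $B_n=XA_n-A_nX$ with $X$ of rank one. This direction is trivial but not scalar. Here $T_n=XS_n-S_nX$ has rank at most two. So \eqref{eq:main} fails for $j\ge3$, and Theorem \ref{thm:top} accounts for all non-zero singular values.
\end{exmp}

\begin{exmp}
Let $d=3$, and let the support of $A_1$ be a compact neighbourhood of the identity in $SO(2,1)$. This law is strongly irreducible and contracting. Take $B_n=Y_nA_n$, with $Y_n$ independent of $A_n$ and uniform on a ball in $\fr{so}(2,1)$. Then $B$ is not trivial. However, $T_nS_n^{-1}$ lies in $\fr{so}(2,1)$, whose elements are singular. So $s_3(T_n)=0$ for all $n$.
\end{exmp}

\begin{exmp}\label{ex:poly}
Let $\lambda>1$, $P=\operatorname{diag}(\lambda,\lambda^{-1})$ and $Q=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Let $A_n$ be uniform on $\{P,P^{-1},Q\}$ and let $B_n=Q$. We are in setting (I), and all entries are non-negative.

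Suppose that the word $QP^{-m}P^mQ$, of length $2m+2$, occurs in $S_n$. Replacing one of its middle letters by $Q$ gives a term of $T_n$, and entrywise
\[
QP^{-m}QP^{m-1}Q\ge\lambda^{2m-1}Qe_2e_1^*Q\ge\tfrac13\lambda^{2m-1}Q^2.
\]
So $T_n\ge\frac13\lambda^{2m-1}S_n$ entrywise. For $m=\lfloor\frac13\log n\rfloor$ the word has probability at least $n^{-3/4}/9$ at each position. Looking at disjoint positions, the Borel--Cantelli lemma shows that it almost surely occurs for all large $n$. Hence eventually
\[
\|T_n\|\ge c\,n^{\frac23\log\lambda}\,\|S_n\|.
\]
The term $O(\log n)$ in Theorem \ref{thm:top} is thus of the right order, and its constant can be arbitrarily large. For $\log\lambda>3/2$, the example also shows that the linear growth of $\|T_n\|/\|S_n\|$ stated in \cite{W} needs a further hypothesis. The proof there relies on the uniform bound in \cite[Lemma 4.3(g)]{W}, which does not hold in general.
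\end{exmp}

\begin{thebibliography}{99}
\bibitem{Ao} R. Aoun, \emph{Transience of algebraic varieties in linear groups and application to generic Zariski density}, arXiv:1103.0944.
\bibitem{AG} R. Aoun and Y. Guivarc'h, \emph{Random matrix products when the top Lyapunov exponent is simple}, arXiv:1705.09593.
\bibitem{BM} P. G. Barrientos and D. Malicet, \emph{Limit theorems for random matrix products with a simple top Lyapunov exponent}, arXiv:2610.12678.
\bibitem{BB} O. Becker and E. Breuillard, \emph{Uniform spectral gaps, non-abelian Littlewood--Offord and anti-concentration for random walks}, arXiv:2512.15364.
\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, 1985.
\bibitem{FK} H. Furstenberg and Y. Kifer, \emph{Random matrix products and measures on projective spaces}, Israel J. Math. 46 (1983), 12--32.
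\bibitem{GKM} A. Gorodetski, V. Kleptsyn and G. Monakov, \emph{H\"older regularity of stationary measures}, arXiv:2209.12342.
\bibitem{Gu} Y. Guivarc'h, \emph{Produits de matrices al\'eatoires et applications aux propri\'et\'es g\'eom\'etriques des sous-groupes du groupe lin\'eaire}, Ergodic Theory Dynam. Systems 10 (1990), 483--512.
\bibitem{HS} W. He and N. de Saxc\'e, \emph{Linear random walks on the torus}, arXiv:1910.13421.
\bibitem{He} H. Hennion, \emph{Loi des grands nombres et perturbations pour des produits r\'eductibles de matrices al\'eatoires ind\'ependantes}, Z. Wahrsch. Verw. Gebiete 67 (1984), 265--278.
\bibitem{Re} N. K. Reddy, \emph{Lyapunov exponents and eigenvalues of products of random matrices}, arXiv:1606.07704.
\bibitem{W} F. Wang, \emph{Some limit theorems regarding products of random matrices I: Directional derivative of the Lyapunov exponent}, arXiv:2209.07750.
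\bibitem{Z} R. J. Zimmer, \emph{Ergodic Theory and Semisimple Groups}, Birkh\"auser, 1984.
\end{thebibliography}

\end{document}
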